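# How fast can dimensions be lost? Speed limits for memorization by the empirical score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent dimension measured by a diffusion model declines smoothly as its training set shrinks, and this has been read as evidence of gradual memorization. We ask whether any data distribution could produce a sudden drop. For the exact empirical score, probed at noisy training points, none can. For independent samples from any distribution, the mean Jacobian of the denoiser is a positive mixture of the curves $1-q^{N-1}$ in the dataset size $N$. Suppose its trace, the mean dimension, is at most $m$ at the probing noise level and above. Then reducing the dataset by a factor $e^k$ removes at most $(\sqrt{m/\pi}+O(m^{1/4}))\,k+\sqrt{2m}$ dimensions, whatever the ambient dimension. The constant $1/\sqrt\pi$ is optimal. For data in an $m$-dimensional linear subspace, the Jacobian at the probe itself changes by $O(\sqrt m\,(1+k+\log m))$ in expected trace norm. In diffusion time, the mean dimension falls at a rate of at most $O((\log N)^{3/2})$ per e-fold, and this order is optimal. A smooth curve is therefore forced, even for data whose dimension at a single probe is asymptotically all or nothing.

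---

The score of a diffusion model encodes the dimension of the data manifold. This dimension can be read from singular values of the score field (Stanczuk et al., 2022), from its divergence (Kamkari et al., 2024) or from the denoising loss (Yeats et al., 2025). A dimension that is too small signals memorization (Ross et al., 2025).

Achilli et al. (2024) followed this signal across training sets of different sizes at a fixed diffusion time. They found that the estimated dimension declines over roughly one decade of dataset size, with no jump. They took this as support for *geometric memorization*, a progressive loss of degrees of freedom, and explained it through the Jacobian of the empirical score for Gaussian data.

Much is known about *where* the empirical score starts to memorize. The threshold has been computed with the Random Energy Model, for Gaussian mixtures (Biroli et al., 2024) and for manifold models (Achilli et al., 2025; George et al., 2025). Hunt et al. (2026) place it, under mild assumptions and in a high-dimensional limit, where $\log N$ equals the mutual information between a sample and its noisy version. Work on all-or-nothing transitions proves that such thresholds are sharp at leading order in particular models (Reeves et al., 2019; Niles-Weed and Zadik, 2020). For independent coordinates, the width of the related decoding threshold is given by the channel dispersion (Strassen, 1962; Polyanskiy et al., 2010).

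These results do not say how narrow the loss of dimension can be for a general distribution. Yet a smooth curve is informative only if a sharp one was possible. *We ask how fast the empirical score can lose dimensions when the data distribution is arbitrary.* We find a universal answer, about $\sqrt{m/\pi}$ dimensions per e-fold of dataset size, together with an exact formula that constrains the whole curve. We know of no earlier distribution-free results of this kind beyond monotonicity in $N$ and the entropy bound recalled below.

*Setting* – The training points $y^1,\dots,y^N\in\mathbb R^d$ are always assumed exchangeable. This covers independent samples from a law $p_0$, and also any fixed dataset listed in random order. The sub-dataset of size $n\le N$ consists of the first $n$ points. We use the variance-exploding process. With $\varphi_t$ the density of $\mathcal N(0,t\mathbf I)$, the empirical density, weights and denoiser are

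$$
p_n(x,t)=\frac1n\sum_{\mu\le n}\varphi_t(x-y^\mu),\qquad
w^{(n)}_\mu=\frac{\varphi_t(x-y^\mu)}{n\,p_n(x,t)},\qquad
a_n=\sum_{\mu\le n}w^{(n)}_\mu y^\mu .
$$

Let $J_n=\nabla^2\log p_n$ be the Jacobian of the empirical score. Writing $v^{\otimes2}=vv^\top$, the Jacobian of the denoiser is

$$
K_n=\nabla a_n=\mathbf I+tJ_n=\frac1t\sum_{\mu\le n}w^{(n)}_\mu\,(y^\mu-a_n)^{\otimes2}.
$$

We evaluate these objects at the *probe* $x=y^1+\sqrt t\,z$, where $z$ is an independent standard Gaussian vector.

In a tangent direction $tJ_n$ nearly vanishes and $K_n$ is close to one. In a normal or memorized direction $K_n$ is close to zero. This gives two measures of dimension, a count and a mean:

$$
\hat m_n(\theta)=\#\{\text{singular values of }tJ_n\text{ that are}\le\theta\},\qquad
D_n(t)=\mathbb E\operatorname{tr}K_n=\frac1t\,\mathbb E|y^1-a_n|^2 .
$$

For independent samples, the index $\infty$ refers to the true score of $p_0$. The limit of $D_\infty(t)$ as $t\to0$, when it exists, is the MMSE dimension of Wu and Verdú (2011). Throughout, $1\le M\le N$ and $k=\log(N/M)$.

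## 1 Results

### 1.1 The shape of the dimension curve

The mean dimension increases with $N$, because the minimum mean square error is concave in the prior (Guo et al., 2011). Its dependence on $N$ is in fact much more rigid.

**Theorem 1.** *Let the data be independent samples from any law $p_0$ on $\mathbb R^d$, and fix $t>0$. There is a measure $\Gamma$ on $(0,1)$, with positive semidefinite matrix values and total mass $\mathbb EK_\infty$, such that for all $N\ge1$*

$$
\mathbb EK_N=\int_0^1\big(1-q^{N-1}\big)\,\Gamma(dq).
$$

In every direction, the mean Jacobian is therefore nondecreasing and concave in $N$, and its successive differences alternate in sign. Also, for $N\ge2$,

$$
\frac{M-1}{N-1}\,\mathbb EK_N\preceq\mathbb EK_M\preceq\mathbb EK_N .
$$

No nonzero eigenvalue of the mean Jacobian can fall tenfold unless $N-1$ falls at least tenfold.

### 1.2 A speed limit in dataset size

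Theorem 1 still allows many directions to disappear together within a decade or two. The next result rules this out. It involves only the dimension averaged over larger noise levels,

$$
\bar D=\bar D_N(t)=\int_0^1 2r\,D_N(t/r)\,dr .
$$

**Theorem 2.** *For any exchangeable data in any ambient dimension, and any $t>0$,*

$$
0\le D_N(t)-D_M(t)\le k\,\min\Big\{\sqrt{\bar D/2},\ \sqrt{\bar D/\pi}+\sqrt6\,\bar D^{1/4}\Big\}+\sqrt{2\bar D}.
$$

The quantity $\bar D$ can be bounded in three ways.

1. If the data lie in a linear subspace of dimension $m$, then $\bar D\le m$.
2. For independent samples, $\bar D\le\bar D_\infty(t)$. If $D_\infty(t)\to m$ as $t\to0$, then $\bar D_\infty(t)\to m$ by dominated convergence. At small times the speed limit is then set by the intrinsic dimension, even on a curved manifold.
3. The standard entropy bound $D_N\le2\log N$ gives $\bar D\le2\log N$.

Suppose that $\bar D\le m$ and that $\varepsilon m$ dimensions are lost, with $\varepsilon>0$ fixed and $m$ large. Theorem 2 then requires

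$$
N/M\ \ge\ \exp\big((1-o(1))\,\varepsilon\sqrt{\pi m}\big).
$$

The bound is also useful at moderate sizes. One decade of data costs at most $3.1\sqrt{\bar D}$ dimensions. If $\bar D\le100$, losing $90$ dimensions requires shrinking the dataset by a factor above $4\times10^4$.

### 1.3 The ordered spectrum

Theorem 2 concerns an averaged trace, whereas spectral estimators count small singular values at one point. On a linear manifold, with an arbitrary law on it, the whole Jacobian obeys a speed limit of the same order. We write $\|\cdot\|_*$ for the trace norm.

**Theorem 3.** *Let exchangeable data lie in a fixed linear subspace of dimension $m\ge1$, where $m=d$ is allowed. For every $t>0$,*

$$
\mathbb E\,\|K_N-K_M\|_*\le\sqrt m\,\big(5k+9\log m+15\big).
$$

*Consequently, for all $\theta\ge0$ and $\delta>0$,*

$$
\mathbb E\big[\hat m_N(\theta)-\hat m_M(\theta+\delta)\big]_+\le\frac{\sqrt m}{\delta}\,\big(5k+9\log m+15\big).
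$$

For large $m$, moving a spectral gap of fixed height across a fixed fraction of the $m$ directions, at a fixed fraction of probes, thus takes at least of order $\sqrt m$ e-folds of data.

### 1.4 A speed limit in diffusion time

Dimensions are also lost when $t$ decreases at fixed $N$. Here the number of training points alone limits the speed.

**Theorem 4.** *For any exchangeable data in any ambient dimension, and $0<t'<t$,*

$$
D_N(t)-D_N(t')\le(8\log N+12)\sqrt{\log N}\;\log(t/t').
$$

In particular, no configuration of $N$ points can lose of order $\log N$ dimensions in a relative time window much narrower than $(\log N)^{-1/2}$.

### 1.5 Comparing the bounds with a solvable model

We test the bounds on data with independent coordinates, where classical arguments from channel coding give the whole profile.

Let $\rho$ be a law on $\mathbb R$ with finite fourth moment that is not a point mass. For scalar $y\sim\rho$ and $x=y+\sqrt t\,z$, define

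$$
\iota=\log\frac{\varphi_t(x-y)}{(\rho*\varphi_t)(x)},\qquad
i(t)=\mathbb E\iota,\qquad
v(t)=\operatorname{Var}\iota,\qquad
\kappa(t)=\frac{\mathbb E\operatorname{Var}(y\mid x)}{t}.
$$

Let $\Phi$ be the standard normal distribution function.

**Proposition 5.** *Let the data be independent samples from $\rho^{\otimes m}$. Suppose that $m\to\infty$, $t_m\to t>0$ and*

$$
\frac{\log N-m\,i(t_m)}{\sqrt{m\,v(t)}}\to c\in\mathbb R .
$$

*Then $D_N(t_m)/(\kappa(t)m)\to\Phi(c)$. Moreover, $\operatorname{tr}K_N(x,t_m)/(\kappa(t)m)$ converges in law to a variable that equals $1$ with probability $\Phi(c)$ and $0$ otherwise.*

**Corollary 6.** *The constant $1/\sqrt\pi$ in Theorem 2 cannot be lowered. It is approached by uniform data on the cube $[0,1]^m$, as $m\to\infty$ and then $t\to0$. The order $\sqrt m$ of the coefficient of $k$ in Theorem 3 and the order $(\log N)^{3/2}$ in Theorem 4 are also optimal.*

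## 2 Discussion

For the empirical score, a smooth decline of the mean dimension is unavoidable. It occurs for every data distribution, and a complete collapse spans more e-folds the more dimensions there are to lose.

This changes what can be inferred from such a curve. In Proposition 5 the mean dimension passes through every intermediate fraction of its full value, over a window of order $\sqrt m$ e-folds. Yet at almost every probe the trace is either nearly full or negligible. What changes gradually is the fraction of memorized probes. A smooth average therefore cannot by itself show that individual samples are partly memorized. That requires the distribution of the dimension across probes.

The speed limit also suggests a test for trained models. Between $N=10^4$ and $N=10^3$, the range highlighted by Achilli et al. (2024), the mean dimension of the empirical score falls by less than $14$, for every dataset and every noise level. A network whose mean Jacobian trace falls much further over this range is not following the empirical score.

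Our theorems concern the exact Jacobian of the empirical score at noisy training points. They do not cover trained networks, the finite-difference Normal Bundle matrix, or a fixed position such as $x=0$, all of which Achilli et al. also use. Theorem 3 involves the linear dimension of the data. We have not determined whether it has an intrinsic version, or whether its $\log m$ term is necessary.

## 3 Methods

### 3.1 Posterior identities

Rescaling the data by $t^{-1/2}$ reduces time $t$ to time $1$, so we take $t=1$ in Sections 3.1–3.4.

Let $\nu_n$ be the empirical measure of the first $n$ points. By exchangeability, $y^1$ has law $\nu_n$ given $(\nu_n,\nu_N)$. Bayes' rule gives

$$
\operatorname{Law}(y^1\mid x,\nu_n,\nu_N)=\sum_{\mu\le n}w^{(n)}_\mu\,\delta_{y^\mu}. \tag{1}
$$

So $a_n$ is the best estimator of $y^1$ from $(x,\nu_n,\nu_N)$, and the two expressions for $D_n$ agree. Comparing with the estimator $x$, or with its projection on a subspace containing the data, gives $D_n\le d$ or $D_n\le m$. Orthogonality gives

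$$
D_N-D_M=\mathbb E|a_M-a_N|^2\ge0. \tag{2}
$$

Finally, $y^1-a_N=\mathbb E[z\mid x,\nu_N]-z$, so

$$
\mathbb E|y^1-a_N|^4\le16\,\mathbb E|z|^4\le48\,d^2. \tag{3}
$$

The same moment bounds hold for the true denoiser $a_\infty$.

### 3.2 The mixture formula: proof of Theorem 1

Fix $x$ and put $L(y)=\varphi_1(x-y)$. The function

$$
q_x(u)=\int e^{-uL}\,dp_0
$$

is a smooth decreasing bijection from $[0,\infty)$ to $(0,1]$. Define

$$
C_x(u)=\int Le^{-uL}\,(y-c_u)^{\otimes2}\,p_0(dy),
$$

where $c_u$ is the barycenter of the measure $Le^{-uL}p_0$. For each vector $\eta$,

$$
\eta^\top C_x(u)\,\eta=\min_{b\in\mathbb R}\int Le^{-uL}(\eta\cdot y-b)^2\,p_0(dy).
$$

Hence $C_x$ is nonincreasing in the semidefinite order. Since $L(y)(1+|y|^2)$ is bounded, $C_x$ is continuous and tends to zero as $u\to\infty$. Also $\int C_x(0)\,dx=\mathbb EK_\infty$, which is finite.

Let $N\ge2$, $L_\mu=L(y^\mu)$ and $Z=\sum_{\mu\le N}L_\mu$. Given $\nu_N$, the probe has density $Z/N$. Writing the covariance as a sum over pairs gives

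$$
\mathbb EK_N=\frac{N-1}{2}\int dx\;\mathbb E\,\frac{L_1L_2\,(y^1-y^2)^{\otimes2}}{Z}.
$$

Insert $1/Z=\int_0^\infty e^{-uZ}du$, as is customary for the Random Energy Model. The points $y^3,\dots,y^N$ contribute $q_x(u)^{N-2}$. The measure $Le^{-uL}p_0$ has mass $|q_x'(u)|$, so the first two points contribute $2|q_x'(u)|\,C_x(u)$. By Tonelli's theorem and the substitution $q=q_x(u)$,

$$
\mathbb EK_N=\int_0^1(N-1)\,q^{N-2}\,G(q)\,dq,\qquad G(q)=\int C_x\big(q_x^{-1}(q)\big)\,dx .
$$

The function $G$ is nondecreasing and does not depend on $N$. By dominated convergence it is continuous, with $G(0^+)=0$ and $G(1)=\mathbb EK_\infty$. Integration by parts proves the theorem with $\Gamma=dG$. For $N=1$ both sides vanish. ∎

### 3.3 The speed limit: proof of Theorem 2

We write the lost dimension as the covariance of a likelihood ratio with a martingale. We then show that the martingale is nearly Gaussian given the data.

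#### 3.3.1 A martingale built from the denoising error

We use the observation process of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $B$ be a Brownian motion independent of the data, with $z=B_1$. Put $X_r=ry^1+B_r$. Then $X_r/r$ is a probe at time $1/r$, and $X_1=x$. The bridge $X_r-rX_1$ is independent of the data and of $x$. Therefore (1) remains true if we also condition on the whole path $(X_r)_{r\le1}$.

Define

$$
e_r=y^1-a_N(X_r/r,\,1/r),\qquad V=\int_0^12r\,e_r\cdot dB_r .
$$

Given the data, $e_r$ is bounded. Since $\mathbb E|e_r|^2=D_N(1/r)/r$,

$$
\mathbb EV=0,\qquad\mathbb EV^2=2\bar D. \tag{4}
$$

The vector $y^1-e_r$ depends only on the path and on $\nu_N$. Hence (1) gives, for all $n\le N$ and $0<r\le1$,

$$
\mathbb E\big[(y^1-a_n)\cdot e_r\big]=D_n(1),\qquad \mathbb E|e_r|^2\ge D_N(1). \tag{5}
$$

Let $f$ be a function of the data and of $x$. Assume that it is smooth in $x$, with bounded gradient for each dataset, and that $f$ and $\nabla f$ are square integrable. Given the data, the Clark–Ocone formula represents $f$ minus its mean as $\int_0^1\mathbb E[\nabla f\mid B_r]\cdot dB_r$. Applying the Itô isometry and averaging over the data yields

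$$
\mathbb E[fV]=\int_0^12r\,\mathbb E[\nabla f\cdot e_r]\,dr. \tag{6}
$$

#### 3.3.2 The lost dimension as a covariance

Take $f$ to be the log-likelihood ratio

$$
g=\log\frac{p_M(x,1)}{p_N(x,1)} .
$$

Since $Np_N\ge Mp_M$, we have $g\le k$. Given $(\nu_M,\nu_N)$, the probe has density $p_M$, so $\mathbb Ee^{-g}=1$. As $u^2\le e^u$ for $u\ge0$, the negative part of $g$ satisfies $\mathbb Eg_-^2\le1$.

The gradient is $\nabla g=a_M-a_N=(y^1-a_N)-(y^1-a_M)$. Equations (5) and (6) give the exact identity

$$
D_N-D_M=\mathbb E[gV]. \tag{7}
$$

Pointwise, $gV\le kV_++g_-V_-$, and $\mathbb EV_+=\frac12\mathbb E|V|$. By Cauchy–Schwarz and (4),

$$
D_N-D_M\le\frac k2\,\mathbb E|V|+\sqrt{2\bar D}. \tag{8}
$$

The estimate $\mathbb E|V|\le\sqrt{2\bar D}$ proves the bound with coefficient $\sqrt{\bar D/2}$.

#### 3.3.3 The sharp constant

We show that the quadratic variation $T=\int_0^14r^2|e_r|^2dr$ concentrates given the data. Put

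$$
\ell_r=\log\frac{\exp(X_r\cdot y^1-r|y^1|^2/2)}{\frac1N\sum_{\mu}\exp(X_r\cdot y^\mu-r|y^\mu|^2/2)} .
$$

Then $\ell_0=0$, and Itô's formula gives

$$
d\ell_r=e_r\cdot dB_r+\tfrac12|e_r|^2\,dr .
$$

Since $\ell_1\le\log N$, this and (5) recover the entropy bound $D_N\le2\log N$. Multiplying by $8r^2$ and integrating by parts gives

$$
T=8\Big(\ell_1-\int_0^12r\,\ell_r\,dr-\int_0^1r^2e_r\cdot dB_r\Big). \tag{9}
$$

Given the data, $\ell_r$ is a function of $B_r$ with gradient $e_r$. We apply the Gaussian Poincaré inequality $\operatorname{Var}f(B_r)\le r\,\mathbb E|\nabla f(B_r)|^2$, as Polyanskiy and Verdú (2014) do for the information density of a code. It gives

$$
\mathbb E\operatorname{Var}(\ell_r\mid\text{data})\le D_N(1/r).
$$

Let $\bar T=\mathbb E[T\mid\text{data}]$. By (9) and Minkowski's inequality,

$$
\|T-\bar T\|_2\le8\bigg[\sqrt{D_N(1)}+\int_0^12r\sqrt{D_N(1/r)}\,dr+\Big(\int_0^1r^3D_N(1/r)\,dr\Big)^{1/2}\bigg].
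$$

By (5), $D_N(1/r)\ge rD_N(1)$, so $D_N(1)\le\frac32\bar D$. The second term in brackets is at most $\sqrt{\bar D}$ by Jensen's inequality, and the third is at most $\sqrt{\bar D/2}$. Therefore

$$
\|T-\bar T\|_2\le24\sqrt{\bar D}.
$$

Now condition on the data. By the Dambis–Dubins–Schwarz theorem, on a possibly enlarged space, $V=\beta_T$ for a scalar Brownian motion $\beta$ in whose filtration $T$ is a stopping time. The time $\bar T$ is deterministic under this conditioning. The Itô isometry gives $\mathbb E(\beta_T-\beta_{\bar T})^2=\mathbb E|T-\bar T|$. Averaging over the data and using $\mathbb E\bar T=2\bar D$,

$$
\mathbb E|V|\le\sqrt{2/\pi}\;\mathbb E\sqrt{\bar T}+\big(\mathbb E|T-\bar T|\big)^{1/2}\le2\sqrt{\bar D/\pi}+\sqrt{24}\,\bar D^{1/4}.
$$

Substitution in (8) completes the proof. ∎

### 3.4 The Jacobian at the probe: proof of Theorem 3

The component of $x$ orthogonal to the subspace cancels in the weights, so we may assume $d=m$. We may also assume $M<N$. In this section $w_\mu$, $a$ and $K$ refer to the full dataset, and $\xi_\mu=y^\mu-a$.

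We treat large and small weights separately. The large weights contribute little to the Jacobian, and the small ones average out under subsampling. Set

$$
\gamma=\frac MN,\qquad\tau=\frac{\gamma}{m^2},\qquad\chi(w)=\frac{w}{w+\tau},\qquad
\lambda=\log\Big(1+\frac1\tau\Big)\le k+2\log m+\log2 .
$$

#### 3.4.1 Large weights

**Lemma 7.** $\ \mathbb E\sum_\mu w_\mu\,\chi(w_\mu)\big(|\xi_\mu|^2+\operatorname{tr}K\big)\le(3\lambda+2)\sqrt{m/2}$.

*Proof.* Let $f$ be a function of the data and of $x$, with values in an interval of length $b$. Assume that it has bounded derivatives in $x$ for each dataset, and that $\Delta f$ is integrable. Gaussian integration by parts gives $\mathbb E\Delta f=\mathbb E[f\,(|z|^2-m)]$. Subtracting the midpoint of the interval and using $\operatorname{Var}|z|^2=2m$,

$$
|\mathbb E\Delta f|\le b\sqrt{m/2}. \tag{10}
$$

We have $\nabla w_\mu=w_\mu\xi_\mu$ and $\operatorname{div}\xi_\mu=-\operatorname{tr}K$. So for a smooth function $h$, with $w=w_\mu$,

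$$
\Delta h(w_\mu)=w\,(wh')'\,|\xi_\mu|^2-wh'\operatorname{tr}K. \tag{11}
$$

Define the finite quantities

$$
A_1=\mathbb E\,\chi(w_1)|\xi_1|^2,\qquad
A_2=\mathbb E\,w_1\chi'(w_1)|\xi_1|^2,\qquad
A_3=\mathbb E\,\chi(w_1)\operatorname{tr}K .
$$

Since $w\chi'=\chi(1-\chi)$, we have $A_2\le A_1$.

First take $f_1=\log(1+w_1/\tau)$, which lies in $[0,\lambda]$. Here $wh'=\chi$, so (11) gives

$$
\mathbb E\Delta f_1=A_2-A_3 .
$$

Next take $f_2=\sum_\mu\int_0^{w_\mu}\chi(u)\,du$, which lies in $[0,1]$. Here $wh'=w\chi$, so (11) and (1) give

$$
\mathbb E\Delta f_2=A_1+A_2-A_3 .
$$

Subtracting the two identities and using (10) yields $A_1\le(\lambda+1)\sqrt{m/2}$. The first identity then yields $A_3\le(2\lambda+1)\sqrt{m/2}$. By (1), the left side of the lemma equals $A_1+A_3$. ∎

#### 3.4.2 Subsampling

By exchangeability, we may take the sub-dataset to be a uniform $M$-element set $S$ of indices, and center the probe on a uniform element of $S$. Given the data and $x$, the law of $S$ then has density $w_S/\gamma$ with respect to the uniform law, where $w_S=\sum_{\mu\in S}w_\mu$.

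Put $H_\mu=\xi_\mu^{\otimes2}-K$, so that $\sum_\mu w_\mu H_\mu=0$. The denoiser $a_S$ of the sub-dataset and its Jacobian $K_S$ satisfy

$$
K_S-K=\frac1{w_S}\sum_{\mu\in S}w_\mu H_\mu-(a_S-a)^{\otimes2}.
$$

The density $w_S/\gamma$ cancels the denominator. With $\epsilon_\mu=\gamma^{-1}\mathbf 1_{\mu\in S}-1$ and (2), we obtain

$$
\mathbb E\|K_M-K_N\|_*\le D_N-D_M+\mathbb E\,\mathbb E_S\Big\|\sum_\mu\epsilon_\mu w_\mu H_\mu\Big\|_*, \tag{12}
$$

where $\mathbb E_S$ averages over a uniform $S$ independent of everything else.

Under this law $\mathbb E_S\epsilon_\mu=0$ and $\mathbb E_S|\epsilon_\mu|\le2$. The covariance matrix of $(\epsilon_\mu)$ has operator norm

$$
\frac{1-\gamma}{\gamma}\cdot\frac{N}{N-1}\le\frac1\gamma .
$$

Split $w_\mu=w_\mu\chi(w_\mu)+c_\mu$. By the triangle inequality and Lemma 7, the first part contributes at most $(3\lambda+2)\sqrt{2m}$ to (12).

For the second part, $c_\mu\le\min(w_\mu,\tau)$, so $c_\mu^2\le\tau w_\mu$. In Frobenius norm,

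$$
\mathbb E_S\Big\|\sum_\mu\epsilon_\mu c_\mu H_\mu\Big\|_F^2\le\frac\tau\gamma\sum_\mu w_\mu\|H_\mu\|_F^2\le\frac1{m^2}\sum_\mu w_\mu|\xi_\mu|^4 .
$$

By (1) and (3), the right side has mean at most $48$. Since $\|\cdot\|_*\le\sqrt m\,\|\cdot\|_F$, this part contributes at most $7\sqrt m$.

Theorem 2 with $\bar D\le m$ bounds the remaining term of (12). Altogether,

$$
\frac{\mathbb E\|K_N-K_M\|_*}{\sqrt m}\le\frac k{\sqrt2}+\sqrt2+\sqrt2\,(3\lambda+2)+7\le5k+9\log m+15 .
$$

For the count, we use the inequality of Mirsky (1960) for ordered singular values: $\sum_j|s_j(A)-s_j(A')|\le\|A-A'\|_*$. Apply it to $tJ_N$ and $tJ_M$, whose difference is $K_N-K_M$. Each index counted by $\hat m_N(\theta)$ but not by $\hat m_M(\theta+\delta)$ contributes at least $\delta$ to the sum. ∎

### 3.5 Diffusion time: proof of Theorem 4

Conditioning on $\nu_N$, we may assume that the dataset is fixed and listed in random order.

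For a bounded prior, the derivative of the minimum mean square error with respect to $1/t$ is $-\mathbb E\|\operatorname{Cov}(y^1\mid x)\|_F^2$ (see Reeves and Pfister, 2019). In our notation,

$$
t\,D_N'(t)=\mathbb E\|K_N\|_F^2-D_N(t).
$$

It therefore suffices to bound $\mathbb E\|K_N\|_F^2$, and by rescaling we may do so at $t=1$.

Apply (6) to $f=|y^1-a_N|^2$, whose gradient is $-2K_N(y^1-a_N)$. By (1), $\mathbb E[\nabla f\cdot e_r]=-2\,\mathbb E\|K_N\|_F^2$ for every $r$. Using (4) and $\bar D\le2\log N$,

$$
\mathbb E\|K_N\|_F^2=-\tfrac12\,\mathbb E[fV]\le\|f\|_2\sqrt{\log N}.
$$

Put $\omega_\mu=y^\mu-y^1$. Jensen's inequality gives $f^2\le\sum_\mu w_\mu|\omega_\mu|^4$. Moreover,

$$
w_\mu\le\min\big(1,\,e^{z\cdot\omega_\mu-|\omega_\mu|^2/2}\big)\le e^{z\cdot\omega_\mu/2-|\omega_\mu|^2/4},
$$

so the average of $w_\mu$ over $z$ is at most $e^{-|\omega_\mu|^2/8}$.

If $\mu$ is drawn with probabilities $w_\mu$, it follows that $\mathbb P(|\omega_\mu|^2>u)\le Ne^{-u/8}$. Thus $|\omega_\mu|^2$ is stochastically dominated by $8(\log N+\zeta)$, with $\zeta$ a standard exponential variable. Hence $\|f\|_2\le8(\log N+\sqrt2)\le8\log N+12$. ∎

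### 3.6 The solvable model

#### 3.6.1 Proof of Proposition 5

The argument adapts the threshold decoder of Shannon (1957) and the converse of Verdú and Han (1994) to squared error. All objects are evaluated at time $t_m$, and $\kappa=\kappa(t)$.

Jensen's inequality gives $|\iota|\le C(1+y^2+z^2)$, locally uniformly in the time. Since $\iota$ is continuous in the time, so is $v$, and Lindeberg's condition holds. Also $v>0$, because $\iota$ is strictly concave in $z$.

Let $L_\mu=\varphi_{t_m}(x-y^\mu)/p_\infty(x,t_m)$ and $\Lambda_\pm=Ne^{\pm h}$, with $h=m^{1/4}$. The variable $\log L_1$ is a sum of $m$ independent copies of $\iota$, so

$$
\mathbb P(L_1\le\Lambda_\pm)\to\Phi(c). \tag{13}
$$

For $\mu\ge2$ we have $\mathbb EL_\mu=1$. Hence the event $\mathcal F=\{\max_{\mu\ge2}L_\mu>\Lambda_+\}$ has probability at most $e^{-h}$. The event $\mathcal E=\{\max_\mu L_\mu\le\Lambda_+\}$ depends only on $(x,\nu_N)$, and $\mathbb P(\mathcal E)\to\Phi(c)$.

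Put $\xi=y^1-a_\infty(x)$ and $U=|y^1-a_N|^2/(t_m\kappa m)$. The coordinates of $\xi$ are independent, with fourth moments bounded by the scalar case of (3). So $|\xi|^2/(t_m\kappa m)\to1$ in $L^2$.

*Upper bound.* Estimate $y^1$ by $a_\infty(x)$ on $\mathcal E$, and by a training point nearest to $x$ otherwise. The squared error is at most $|\xi|^2\mathbf 1_{\mathcal E}+4t_m|z|^2\mathbf 1_{\mathcal F}$. Since $a_N$ is optimal,

$$
\mathbb EU\le\mathbb P(\mathcal E)+o(1). \tag{14}
$$

*Lower bound.* Let $\mathbb P_0$ be the law under which $x\sim p_\infty$ is independent of the data. Then $d\mathbb P/d\mathbb P_0=L_1$ and $\mathbb E_0w_1=1/N$. For each $\varepsilon>0$,

$$
\mathbb P(w_1>\varepsilon,\ L_1\le\Lambda_-)\le\Lambda_-\,\mathbb P_0(w_1>\varepsilon)\le e^{-h}/\varepsilon .
$$

Together with (13), this shows that $w_1\mathbf 1_{\mathcal E}\to0$ in probability.

Let $a'$ be the denoiser built from $y^2,\dots,y^N$, and put $\eta=a_\infty-a'$. Then

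$$
y^1-a_N=(1-w_1)(\xi+\eta),\qquad|\xi+\eta|^2\ge|\xi|^2-(\xi\cdot\hat\eta)^2,
$$

where $\hat\eta=\eta/|\eta|$, or zero if $\eta=0$. Given $x$, the vector $\xi$ is independent of $\eta$ and has independent centered coordinates. Therefore

$$
\mathbb E(\xi\cdot\hat\eta)^2\le\mathbb E\max_j\mathbb E[\xi_j^2\mid x]\le\Big(\sum_j\mathbb E\xi_j^4\Big)^{1/2}=O(\sqrt m).
$$

It follows that the bounded variable $(\mathbf 1_{\mathcal E}-U)_+$ tends to zero in probability, and hence in $L^1$.

With (14), this gives $\mathbb E|U-\mathbf 1_{\mathcal E}|\to0$. By (1), $\operatorname{tr}K_N/(\kappa m)=\mathbb E[U\mid x,\nu_N]$. So $\operatorname{tr}K_N/(\kappa m)-\mathbf 1_{\mathcal E}\to0$ in $L^1$, which proves both claims. ∎

#### 3.6.2 Proof of Corollary 6

Let $\rho$ be uniform on $[0,1]$. Fix $t>0$ and $c>0$, and let $N$ and $M$ be the integer parts of $\exp\big(m\,i(t)\pm c\sqrt{m\,v(t)}\big)$. Then $k\to\infty$, and Proposition 5 gives

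$$
\lim_{c\to0}\ \lim_{m\to\infty}\frac{D_N-D_M}{k\sqrt m}
=\lim_{c\to0}\frac{\kappa(t)\,(2\Phi(c)-1)}{2c\sqrt{v(t)}}
=\frac{\kappa(t)}{\sqrt{2\pi v(t)}} . \tag{15}
$$

Now let $t\to0$. The scalar posterior is $\mathcal N(x,t)$ restricted to $[0,1]$. For interior $x$, its variance divided by $t$ tends to one. Since $\kappa\le1$, Fatou's lemma gives $\kappa(t)\to1$.

With $\rho_t=\rho*\varphi_t$, we have

$$
\iota=-\tfrac12\log(2\pi t)-\tfrac12z^2-\log\rho_t(x).
$$

The density $\rho_t$ is at most one and tends almost everywhere to $\mathbf 1_{[0,1]}$. It has a Gaussian tail bound that is uniform for $t\le1$. Since $u\log^2u\le C\sqrt u$ on $[0,1]$, dominated convergence gives $\int\rho_t\log^2\rho_t\to0$. Hence $v(t)\to\operatorname{Var}(z^2/2)=\frac12$.

The right side of (15) therefore tends to $1/\sqrt\pi$. As $\bar D\le m$, the constant in Theorem 2 is optimal. Since $D_N-D_M\le\mathbb E\|K_N-K_M\|_*$ and $k$ is of order $\sqrt m$, the same example proves the claim about Theorem 3.

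For Theorem 4, fix $t$ and take $N=\lfloor e^{m\,i(t)}\rfloor$ and $t_\pm=te^{\pm1/\sqrt m}$. The I-MMSE formula (Guo et al., 2005) reads $t\,i'(t)=-\kappa(t)/2$. So Proposition 5 applies at $t_\pm$ with $c=\pm\kappa(t)/(2\sqrt{v(t)})$. It shows that $D_N(t_+)-D_N(t_-)$ is of order $m$, while $\log(t_+/t_-)=2/\sqrt m$. The ratio is of order $m^{3/2}$, which is the order of $(\log N)^{3/2}$. ∎

## References

- B. Achilli, E. Ventura, G. Silvestri, B. Pham, G. Raya, D. Krotov, C. Lucibello and L. Ambrogioni (2024). Losing dimensions: Geometric memorization in generative diffusion. arXiv:2410.08727.
- B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard and E. Ventura (2025). Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578.
- G. Biroli, T. Bonnaire, V. De Bortoli and M. Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
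- A. El Alaoui and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- A. J. George, R. Veiga and N. Macris (2025). Analysis of diffusion models for manifold data. arXiv preprint.
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- D. Guo, Y. Wu, S. Shamai and S. Verdú (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- H. Hunt, M. Kamb and S. Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- H. Kamkari, B. L. Ross, R. Hosseinzadeh, J. C. Cresswell and G. Loaiza-Ganem (2024). A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. arXiv:2406.03537.
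- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.
- J. Niles-Weed and I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.
- Y. Polyanskiy, H. V. Poor and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56.
- Y. Polyanskiy and S. Verdú (2014). Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inf. Theory* 60.
- G. Reeves and H. Pfister (2019). Understanding phase transitions via mutual information and MMSE. arXiv:1907.02095.
- G. Reeves, J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- B. L. Ross et al. (2025). A geometric framework for understanding memorization in generative models. *ICLR*.
- C. E. Shannon (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.
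- J. Stanczuk, G. Batzolis, T. Deveney and C.-B. Schönlieb (2022). Your diffusion model secretly knows the dimension of the data manifold. arXiv:2212.12611.
- V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*.
- S. Verdú and T. S. Han (1994). A general formula for channel capacity. *IEEE Trans. Inf. Theory* 40.
- Y. Wu and S. Verdú (2011). MMSE dimension. *IEEE Trans. Inf. Theory* 57.
- E. Yeats, A. Jacobson, D. Hannan, Y. Jia, T. Doster, H. Kvinge and S. Mahan (2025). A connection between score matching and local intrinsic dimension. arXiv:2510.12975.
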